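# Bootstrap of kernel autoregression, given the unordered design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wild bootstrap for a nonlinear autoregression of order one treats the lagged observations as a fixed design, although they contain the responses. We ask whether it estimates the law of a kernel smoother given the unordered design, as it does in regression. For stationary processes satisfying continuity, boundedness and positivity conditions, this conditional law is asymptotically normal with the usual variance if $h\to0$ and $Th\to\infty$. The analogous statement for a fixed bandwidth is false. Under further mixing, moment and smoothness conditions, and if $Th^2/(\log T)^2\to\infty$, the conditional law has a random shift of order $\sqrt h$. For a sufficiently accurate pilot estimate we find the limit law of the resulting bootstrap error. This error is locally asymptotically minimax over Markov alternatives, including the constant.

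## 1 Introduction

A convenient way to bootstrap a nonlinear time series is to treat it as a regression. Let $X_0,\dots,X_T$ be observations from

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\,\varepsilon_t \tag{1.1}$$

with i.i.d. innovations. The Nadaraya–Watson estimate of $m(x)$ is

$$\hat m_h(x)=\frac{1}{T\hat p_h(x)}\sum_{t=1}^TK_h(x-X_{t-1})X_t,\qquad \hat p_h(x)=\frac1T\sum_{t=1}^TK_h(x-X_{t-1}), \tag{1.2}$$

where $K_h=h^{-1}K(\cdot/h)$. Franke, Kreiss and Mammen (1997), cited below as FKM, prove consistency of three bootstrap estimates of its law. Two of them, the regression bootstrap and the wild bootstrap, keep the regressors fixed and draw new responses. Neumann and Kreiss (1998) justify the wild bootstrap for simultaneous inference by a strong approximation with a regression model. Gonçalves and Kilian (2004) treat the fixed-design wild bootstrap for linear autoregressions. All these results concern unconditional laws.

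In regression, fixing the design achieves more: the bootstrap estimates the law of the smoother *given the design*, see Härdle and Marron (1991). What remains of this in (1.1)? Given the sequence of regressors, all responses but the last are known. However, the design enters a fixed-design model for (1.2) only as an unordered set. We therefore condition on this set and on the two end points of the series. The values of the responses are then known, and only the order of the observations is random.

We have not found this conditional problem in the literature. Under the assumptions of Sections 2 and 3 we obtain the following answer.

- If $h\to0$, $Th\to\infty$ and the scaled bias converges, every consistent bootstrap is conditionally consistent. No mixing rate is needed.
- For a weighted sum of errors with fixed weights, this holds if and only if the summands are also martingale differences in reversed time. It fails for every fixed bandwidth.
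- Under stronger assumptions the error of the wild bootstrap is of exact order $\sqrt h$. For $h\sim T^{-1/5}$ this is $T^{-1/10}$. There is no such term in regression.
- No estimate of the conditional law has a smaller error, in the local asymptotic minimax sense over Markov alternatives.

For i.i.d. data the order is uniformly distributed, and conditional normality of serial statistics goes back to Wald and Wolfowitz (1943). For dependent data the closest work known to us concerns weighted random matchings. Harchaoui, Liu and Pal (2020) expand conditional means given two empirical marginals. Their first-order term is a projection onto additive functions, which appears here too. Ottolini and Starr (2026) and Duan, Lyu and Powell (2026) study Gaussian fluctuations of such Gibbs permutations. Sei and Yano (2024) condition on marginal order statistics to remove additive terms from a log-likelihood, and Sukeda and Sei (2026) study a Markov version of their model. The same invariance underlies our lower bound.

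Our permutation must form a single path, the statistic lives on a shrinking window, and we need its conditional distribution function up to $o_P(\sqrt h)$. We obtain this from an exact identity for the exchange of two segments of the path. Such exchanges were used for discrete sequences by Diaconis and Freedman (1980) and Kandel et al. (1996). We exploit the identity in the spirit of Stein (1986), through characteristic functions as in Tikhomirov (1980).

Section 2 defines the conditional law and recalls the bootstrap. The theorems are in Section 3 and examples in Section 4. Section 5 develops a conditional Berry–Esseen bound, from which the theorems are derived in Section 6.

## 2 How to Condition

The point $x$ is fixed throughout. Our basic assumptions are these.

(**A1**) $\{X_t\}$ is a stationary solution of (1.1), with $\varepsilon_t$ independent of the past. The functions $m$ and $\sigma$ are continuous, and $\inf\sigma>0$.

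(**A2**) $\varepsilon_t$ has mean 0, variance 1 and a bounded, continuous, strictly positive density $p_\varepsilon$.

(**A3**) $K$ is a symmetric, continuously differentiable probability density that vanishes outside $[-1,1]$. Moreover $h\to0$ and $Th\to\infty$.

The transition density
$$q(u,y)=\frac1{\sigma(u)}\,p_\varepsilon\Big(\frac{y-m(u)}{\sigma(u)}\Big)$$
and the stationary density $p$ are then bounded, continuous and positive. In particular, the process is ergodic. The transitions $e_t=(X_{t-1},X_t)$ have density $\mu(u,y)=p(u)q(u,y)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, $\|\cdot\|_1$ for the norm of $L^1(\mu)$, and $\mu f=\mathcal Ef(e_1)$. The Kolmogorov distance is $d_K$, the variable $Z$ is standard normal with distribution function $\Phi$, and constants $C$ may change from line to line.

### 2.1 The Design

Let $\mathcal D$ be generated by $X_0$, $X_T$ and the order statistics of $X_1,\dots,X_{T-1}$. The observations are almost surely distinct, and their joint density is $\prod_{t=1}^T\mu(e_t)/\prod_{t=1}^{T-1}p(X_t)$. Hence the $(T-1)!$ paths $\omega$ compatible with $\mathcal D$ have probabilities

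$$P(\omega\mid\mathcal D)\ \propto\ \prod_{t=1}^T\mu(e_t(\omega)). \tag{2.1}$$

Let $\mathcal L(x)$ be the law of $\sqrt{Th}\{\hat m_h(x)-m(x)\}$, and let $\mathcal L(x|\mathcal D)$ be its conditional law. Put

$$W(f)=T^{-1/2}\sum_{t=1}^Tf(e_t),\qquad w_h(u)=h^{-1/2}K\Big(\frac{x-u}h\Big),\qquad f_h(u,y)=w_h(u)(y-m(u)).$$

On the event $\hat p_h(x)>0$, whose probability tends to one,

$$\sqrt{Th}\{\hat m_h(x)-m(x)\}=B_T+\frac{W(f_h)}{\hat p_h(x)},\qquad B_T=\sqrt{Th}\,\frac{\sum_tK_h(x-X_{t-1})\{m(X_{t-1})-m(x)\}}{\sum_tK_h(x-X_{t-1})}. \tag{2.2}$$

Both $B_T$ and $\hat p_h(x)$ are $\mathcal D$-measurable. The usual asymptotic variance is $s^2=\sigma^2(x)\int K^2/p(x)$.

### 2.2 Wild Bootstrap

Let $\tilde m$ be a pilot estimate, and let $\eta_t$ be i.i.d. with mean 0 and variance 1, independent of the data. As in FKM, put

$$X_t^*=\tilde m(X_{t-1})+\{X_t-\hat m_h(X_{t-1})\}\,\eta_t,$$

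and compute $\hat m_h^*(x)$ from the pairs $(X_{t-1},X_t^*)$. The law of $\sqrt{Th}\{\hat m_h^*(x)-\tilde m(x)\}$ given the data is $\mathcal L_{WB}(x)$. Its mean $\tilde B_T$ is obtained from $B_T$ by replacing $m$ with $\tilde m$.

### 2.3 What the Design Determines

Let $\mathcal A$ consist of the elements of $L^2(\mu)$ of the form $a(u)+b(y)$, with $a$ and $b$ measurable. This space is closed by Lemma 5.1. Let $\Pi$ be the orthogonal projection onto it, and put $f^\perp=f-\Pi f$. We always use a version of $\Pi f$ that is additive everywhere. Then $W(\Pi f)$ is $\mathcal D$-measurable.

For bounded measurable $b$, write $\bar b(u,y)=b(y)-\mathcal E[b(X_1)|X_0=u]$ and

$$c(b)=\operatorname{Cov}\big(X_1,b(X_1)\mid X_0=x\big),\qquad I(b)=\|\bar b\|^2=\mathcal E\operatorname{Var}\big(b(X_1)\mid X_0\big).$$

The constant in our results is

$$v^2=\sup\{c(b)^2:\ I(b)=1\}. \tag{2.3}$$

## 3 Bootstrap Works, and How Well

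We begin with consistency.

**Theorem 1:** *Assume (A1)–(A3). Then*
$$d_K\big(\mathcal L(x|\mathcal D),\,\mathcal N(B_T,s^2)\big)\longrightarrow0\quad\text{(in probability)}.$$
*If $B_T$ converges in probability to a constant, then also $d_K(\mathcal L(x|\mathcal D),\mathcal L(x))\to0$ in probability.*

Under their assumptions, FKM prove convergence of $B_T$ (their Lemmas 6.3 and 6.4) and consistency of the three bootstraps for $\mathcal L(x)$ (their Theorems 1–3). When those assumptions hold along with ours, all three bootstraps are therefore conditionally consistent. Their confidence intervals then have the nominal asymptotic level given $\mathcal D$.

The next result shows that the window has to shrink.

**Theorem 2:** *Assume (A1) and (A2). Let $f(u,y)=w(u)(y-m(u))\in L^2(\mu)$, where $w$ is fixed and not almost everywhere constant. Then $f^\perp\ne0$ and*
$$d_K\big(\mathcal L(W(f)|\mathcal D),\ \mathcal N(W(\Pi f),\|f^\perp\|^2)\big)\longrightarrow0\quad\text{(in probability)}.$$
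*A bootstrap that is consistent for the unconditional law of $W(f)$ is consistent for the conditional law if and only if*
$$\mathcal E[f(X_0,X_1)\mid X_1]=0. \tag{3.1}$$
*Condition (3.1) fails whenever $w\ge0$.*

For the size of the error we need more.

(**B1**) $\mathcal E\varepsilon_1^4<\infty$, and the strong mixing coefficients of $\{X_t\}$ are summable.

(**B2**) $p_\varepsilon$ is Lipschitz. In a neighbourhood of $x$, the functions $m$ and $\sigma$ are Lipschitz and
$$\int(1+y^4)\frac{\{q(x,y)-q(u,y)\}^2}{q(u,y)}\,dy\le C(u-x)^2.$$

(**B3**) $Th^2/(\log T)^2\to\infty$.

(**WB**) $\mathcal E|\eta_1|^3<\infty$ and $\tilde B_T-B_T=o_P(\sqrt h)$.

The integral bound in (B2) follows from the other conditions if the innovations are normal. It also follows if $(1+|z|)\,|p_\varepsilon'(z)|/p_\varepsilon(z)$ is bounded, because then $q(x,y)/q(u,y)=1+O(|u-x|)$ uniformly in $y$.

By Lemma 6.1, the bias condition in (WB) holds if $m$ and $\tilde m$ are twice differentiable on $[x-h,x+h]$ and

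$$|\tilde m'(x)-m'(x)|+\sup_{|u-x|\le h}|\tilde m''(u)-m''(u)|=o_P\big(\min\{1,(Th^4)^{-1/2}\}\big). \tag{3.2}$$

For $Th^4=O(1)$ this is mere consistency, as in Lemma 5.5 of FKM. For $h\sim T^{-1/5}$ it requires the rate $o_P(T^{-1/10})$.

**Theorem 3:** *Assume (A1)–(A3) and (B1)–(B3). Then $0<v<\infty$, and there are $\mathcal D$-measurable variables $\zeta_T\Longrightarrow\mathcal N(0,v^2)$ such that*
$$d_K\big(\mathcal L(x|\mathcal D),\ \mathcal N(B_T+\sqrt h\,\zeta_T,\ s^2)\big)=o_P(\sqrt h). \tag{3.3}$$
*If (WB) holds too, then*
$$h^{-1/2}\,d_K\big(\mathcal L_{WB}(x),\mathcal L(x|\mathcal D)\big)=\frac{|\zeta_T|}{s\sqrt{2\pi}}+o_P(1)\ \Longrightarrow\ \frac{v\,|Z|}{s\sqrt{2\pi}}. \tag{3.4}$$

Since the shift is a function of the design, one might hope to estimate it and remove it. Our last theorem rules this out.

For bounded measurable $b$, let $P_b$ be the law of the Markov chain $X_0,\dots,X_T$ with initial density $p$ and transition density proportional to $q(u,y)\exp\{b(y)/\sqrt T\}$. Let $m_b$ be its conditional mean function. Let $\mathcal L_b(x|\mathcal D)$ be the conditional law of $\sqrt{Th}\{\hat m_h(x)-m_b(x)\}$ under $P_b$.

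**Theorem 4:** *Assume (A1)–(A3) and (B1)–(B3). Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Let $\hat{\mathcal L}_T$ be any distributions computed from the data. They may depend on $m$, $\sigma$ and $p_\varepsilon$, but not on $b$. Then*
$$\sup_F\ \liminf_{T\to\infty}\ \max_{b\in F}\ \mathcal E_b\,\ell\Big(h^{-1/2}d_K\big(\hat{\mathcal L}_T,\mathcal L_b(x|\mathcal D)\big)\Big)\ \ge\ \mathcal E\,\ell\Big(\frac{v\,|Z|}{s\sqrt{2\pi}}\Big), \tag{3.5}$$
*where $F$ runs through the finite sets of bounded measurable functions. Under (WB) the wild bootstrap attains the bound: for every $b$, its risk converges to the right-hand side.*

**Remark.** The chains $P_b$ need not have i.i.d. innovations, and we do not claim that the constant in (3.5) is sharp within (1.1). The rate $\sqrt h$ cannot be improved over that model either, as the last example of Section 4 shows.

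**Remark.** For independent pairs with density $\mu$, the Berry–Esseen theorem puts the law given the regressors within $O_P(h+(Th)^{-1/2})=o_P(\sqrt h)$ of $\mathcal N(B_T,s^2)$. The shift in (3.3) therefore arises because the responses serve again as regressors. Up to the logarithm, (B3) is the range in which $\sqrt h$ dominates the ordinary Berry–Esseen term.

**Remark.** The question is specific to order one. With two or more lags, the unordered regressor vectors overlap and almost surely determine the order of the observations.

## 4 Examples

*White noise.* If $m\equiv0$ and $\sigma$ is constant, then $v=\sigma$ and $\zeta_T=T^{-1/2}\sum_tX_t$. Given the design, the smoother is approximately centred at the sample mean.

*Gaussian autoregression.* Let $m(u)=\vartheta u$ with $|\vartheta|<1$, let $\sigma^2=1-\vartheta^2$, and let the innovations be normal. Expand $b=\sum b_kH_k$ in orthonormal Hermite polynomials. Mehler's formula and integration by parts give
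$$I(b)=\sum_{k\ge1}(1-\vartheta^{2k})b_k^2,\qquad c(b)=\sigma^2\sum_{k\ge1}\sqrt k\,\vartheta^{k-1}H_{k-1}(x)\,b_k .$$
Hence
$$\frac{v^2}{\sigma^2}=(1-\vartheta^2)\sum_{k\ge1}\frac{k\,\vartheta^{2k-2}}{1-\vartheta^{2k}}\,H_{k-1}(x)^2\ \ge\ 1.$$
At $x=0$ this ratio tends to infinity as $|\vartheta|\to1$, by Fatou's lemma and $\sum_kH_k(0)^2=\infty$. Thus persistence can make the constant in (3.4) arbitrarily large.

*Least squares.* Let $X_t=\vartheta X_{t-1}+\varepsilon_t$ with $|\vartheta|<1$. The numerator of the least squares error corresponds to $w(u)=u$. As $\xi\to0$,
$$\mathcal E\big[X_0\varepsilon_1e^{\mathrm i\xi X_1}\big]=-\xi^2\vartheta\operatorname{Var}X_0+o(\xi^2).$$
So (3.1) fails for $\vartheta\neq0$, while it clearly holds for $\vartheta=0$.

*A lower bound within (1.1).* Suppose, under the assumptions of Theorem 4, that $\sigma$ is constant and the innovations are normal. The unbounded functions $b(y)=\theta y/\sigma$ give model (1.1) with mean function $m+\theta\sigma/\sqrt T$. The log-likelihood ratio is exactly $\theta T^{-1/2}\sum\varepsilon_t-\theta^2/2$, and it is $\mathcal D$-measurable. The proof of Theorem 4 applies unchanged to this family and gives (3.5) with $\sigma$ in place of $v$.

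## 5 Auxiliary Results: Exchanging Segments of the Path

In this section we assume (A1) and (A2). Let $\rho$ be the uniform density on a compact interval $J$ centred at $x$. For functions $\alpha(u)$ and $\beta(y)$, put

$$r=\frac{\rho\otimes\rho}{\mu},\qquad\tilde\alpha=\frac{\alpha\otimes\rho}{\mu},\qquad\tilde\beta=\frac{\rho\otimes\beta}{\mu}.$$

The function $r$ is bounded, and $\mu r=1$. Let $\mathcal S$ be the linear span of the functions $\alpha\otimes\beta/\mu$, where $\alpha$ and $\beta$ are bounded and compactly supported with $\int\alpha=\int\beta=0$.

**Lemma 5.1:** *We have $\mathcal A=\mathcal S^\perp$. Hence $\mathcal A$ is closed and $\mathcal S$ is dense in $\mathcal A^\perp$. Moreover,*
$$\mathcal A^\perp=\{f\in L^2(\mu):\ \mathcal E[f(e_1)|X_0]=\mathcal E[f(e_1)|X_1]=0\}.$$
*Every $f\in\mathcal A$ with $\mathcal E[f(e_1)|X_0]=0$ is a limit of functions $\bar b$ with $b$ bounded.*

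**Proof:** Let $a(u)+b(y)\in\mathcal A$, and truncate $a$ and $b$ at $\pm M$. Truncation is odd and 1-Lipschitz, so $|a_M+b_M|\le|a+b|$. By dominated convergence, sums of bounded functions are dense in $\mathcal A$. This gives the description of $\mathcal A^\perp$ and the inclusion $\mathcal A\subset\mathcal S^\perp$. The last claim follows by applying the contraction $f\mapsto f-\mathcal E[f(e_1)|X_0=u]$ to the approximating sums.

Conversely, let $f\in\mathcal S^\perp$. It is locally Lebesgue integrable, so we may define
$$f^\circ(u,y)=f(u,y)-\int f(u',y)\rho(u')du'-\int f(u,y')\rho(y')dy'+\iint f\,\rho\otimes\rho .$$
For bounded, compactly supported $\alpha$ and $\beta$,
$$\iint f^\circ\,\alpha\otimes\beta=\iint f\,\Big(\alpha-\rho\int\alpha\Big)\otimes\Big(\beta-\rho\int\beta\Big)=0.$$
Thus $f^\circ=0$ almost everywhere, and $f\in\mathcal A$. ∎

If $\mathcal E[f(e_1)|X_0]=0$, the same is therefore true of $f^\perp$ and $\Pi f$. For such functions the $f(e_t)$ are stationary ergodic martingale differences. Hence $\mathcal EW(f)^2=\|f\|^2$, and $W(f)\Longrightarrow\mathcal N(0,\|f\|^2)$ by Billingsley (1961).

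**Lemma 5.2:** *Let $J'\supset J$ be a compact interval. There is a sequence $T^{-1/2}\le\delta_T\to0$ such that, for $n\le T$ and all $U\in L^2(\mu)$ vanishing for $u\notin J'$,*
$$\Big(\mathcal E\Big|\sum_{t=1}^n\{U(e_t)-\mu U\}\Big|^2\Big)^{1/2}\le2\sqrt T\,\|U\|+T\delta_T\|U\|_1 .$$
*Under (B1) we can take $\delta_T=O(T^{-1/2})$.*

**Proof:** Extend the process to negative times, and let $\mathcal F_t$ be its natural filtration. The variable $U(e_t)-\mathcal E[U(e_t)|\mathcal F_{t-2}]$ is a sum of two martingale differences, each of norm at most $\|U\|$. This accounts for the first term.

With $\bar U(u)=\int U(u,y)q(u,y)dy$ we have
$$\mathcal E[U(e_t)|\mathcal F_{t-2}]-\mu U=\int_{J'}\{q(X_{t-2},u)-p(u)\}\bar U(u)\,du,\qquad\int_{J'}|\bar U|\le\frac{\|U\|_1}{\inf_{J'}p}.$$
By Minkowski's inequality it remains to bound the $L^2$ norm of $\sum_{t\le n}\{q(X_t,u)-p(u)\}$.

For each $u$, the maximum of this norm over $n\le T$ is $o(T)$ by the ergodic theorem. The bound is uniform on $J'$, because $u\mapsto q(X_0,u)$ is continuous into $L^2$. Under (B1) the norm is $O(\sqrt T)$ uniformly, by the covariance inequality for bounded strongly mixing variables. ∎

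Call $(i,j,k)$ *cyclic* if $i<j<k$, $j<k<i$ or $k<i<j$. For a function $H$ of three transitions, let $[H]$ be the average of $H(e_i,e_j,e_k)$ over the $T(T-1)(T-2)/2$ cyclic triples.

For a cyclic triple, write $e_i=(u_1,y_1)$, $e_j=(u_2,y_2)$ and $e_k=(u_3,y_3)$. Let $\omega^{ijk}$ arise from $\omega$ by replacing these three transitions with

$$(u_1,y_2),\qquad(u_3,y_1),\qquad(u_2,y_3). \tag{5.1}$$

**Lemma 5.3:** *The result $\omega^{ijk}$ is a path compatible with $\mathcal D$. For $f_0=\alpha\otimes\beta/\mu$ and every function $G$ of the path,*
$$\mathcal E\Big[\sum_{\rm cyclic}f_0(e_i)r(e_j)r(e_k)\,G(\omega^{ijk})\,\Big|\,\mathcal D\Big]=\mathcal E\Big[G(\omega)\sum_{\rm cyclic}\tilde\alpha(e_i)\tilde\beta(e_j)r(e_k)\,\Big|\,\mathcal D\Big].$$

**Proof:** Close the path to a cycle by an extra edge from $X_T$ to $X_0$. Removing the three marked transitions leaves the segments $y_1\leadsto u_2$, $y_2\leadsto u_3$ and $y_3\leadsto u_1$. The transitions (5.1) join them into the single cycle
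$$u_1\to y_2\leadsto u_3\to y_1\leadsto u_2\to y_3\leadsto u_1 .$$
Deleting the extra edge gives the path $\omega^{ijk}$, in which the transitions (5.1) are in cyclic order.

Mark them in that order. Repeating the operation restores $\omega$ and its marks, so the operation is an involution on marked paths. By (2.1) it preserves $P(\omega|\mathcal D)/\{\mu(e_i)\mu(e_j)\mu(e_k)\}$.

The numerator of $f_0(e_i)r(e_j)r(e_k)$ can be written as
$$\alpha(u_1)\rho(y_2)\cdot\rho(u_3)\beta(y_1)\cdot\rho(u_2)\rho(y_3).$$
This is the numerator of $\tilde\alpha\otimes\tilde\beta\otimes r$ at the transitions (5.1). Summing over all marked paths proves the identity. ∎

The identity is conditional, but its terms can be controlled by unconditional moments.

**Lemma 5.4:** *(i) If $U_1,U_2,U_3$ vanish for $u\notin J'$, then*
$$\mathcal E\big|[U_1\otimes U_2\otimes U_3]-\mu U_1\,\mu U_2\,\mu U_3\big|\le C\big(T^{-1/2}\|U_1\|+\delta_T\|U_1\|_1\big)\|U_2\|_\infty\|U_3\|_\infty .$$
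*(ii) If $\int\alpha=\int\beta=0$, then $\mathcal E\big|[\tilde\alpha\otimes\tilde\beta\otimes r]\big|\le CT^{-1}\|\tilde\alpha\|_\infty\|\tilde\beta\|$.*

*(iii) If $\mathcal E[f_0(e_1)|X_0]=0$, then $\mathcal E\big|\sqrt T\,[f_0\otimes r\otimes r]-W(f_0)\big|\le C\delta_T\|f_0\|$.*

**Proof:** (i) Replace $U_1$, $U_2$ and $U_3$ by their means, in this order. At each step fix the other two indices. The free index runs through at most two intervals, to which Lemma 5.2 applies.

(ii) The $\tilde\beta(e_j)$ are martingale differences. The Markov property and $\int\alpha=0$ give $\mathcal E[\tilde\alpha(e_i)|X_i,X_{i+1},\dots]=0$. Hence the products $\tilde\alpha(e_i)\tilde\beta(e_j)$ with $i<j$ are orthogonal. Indeed, if the larger indices of two products differ, condition on the past. If only the smaller indices differ, condition on the future.

For fixed $k$, the sums over $i<j<k$ and over $k<i<j$ thus have $L^2$ norm at most $T\|\tilde\alpha\|_\infty\|\tilde\beta\|$. The sum over $j<k<i$ is a product of two sums of orthogonal terms. Its $L^1$ norm obeys the same bound by Cauchy–Schwarz. Multiply by $\|r\|_\infty$, sum over $k$ and divide by the number of triples.

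(iii) For fixed $i$, each unordered pair of other indices occurs in exactly one cyclic triple $(i,j,k)$. The average of $r(e_j)r(e_k)$ over these pairs is $\bar r^2+O(1/T)$, where $\bar r=T^{-1}\sum_t r(e_t)$. So the difference to be bounded equals
$$(\bar r^2-1)W(f_0)+O\Big(T^{-3/2}\sum_t|f_0(e_t)|\Big).$$
Now use Cauchy–Schwarz and Lemma 5.2. ∎

We come to the conditional Berry–Esseen bound. Theorem 3 depends on its being linear in the approximation error $\Delta_T$.

**Proposition 5.1:** *Let $0<h\le1$ and $Th\to\infty$. Let $f(u,y)=w(u)(y-m(u))\in L^2(\mu)$ and $f_0=\sum_{l=1}^N\alpha_l\otimes\beta_l/\mu$. Here $w$ and $\alpha_l$ may depend on $T$, while $N$ and $\beta_l$ do not. Suppose that*

*(a) $\int\beta_l=0$, $\int(1+y^2)|\beta_l|<\infty$ and $\tilde\beta_l\in L^2(\mu)$;*

*(b) the $\alpha_l$ vanish outside a fixed $J'$, $\int\alpha_l=0$, $\int|\alpha_l|=O(h^{1/2})$ and $\|w\|_\infty+\|\alpha_l\|_\infty=O(h^{-1/2})$;*

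*(c) $\|(1+|y|)f_0\|=O(1)$, $\tau_T:=\|f^\perp\|\to\tau\in(0,\infty)$ and $\Delta_T:=\|f^\perp-f_0\|\le\tau_T/2$.*

*Put $\nu_T=\delta_T+(Th)^{-1/2}$. Then, with an absolute constant $C_0$,*
$$\mathcal E\,d_K\big(\mathcal L(W(f^\perp)|\mathcal D),\,\mathcal N(0,\tau_T^2)\big)\le C_0\frac{\Delta_T}{\tau_T}+O\Big(\nu_T\log\frac1{\nu_T}\Big).$$

**Proof:** Write $W=W(f^\perp)$ and $\psi(\xi)=\mathcal E[e^{\mathrm i\xi W}|\mathcal D]$. Let $0\le\xi\le S:=c_0/\nu_T$, where $c_0>0$ is small enough that $a:=\xi\|w\|_\infty/\sqrt T\le1$.

*Step 1: the exchange.* Sums of additive functions do not change under (5.1). With $a_l=\xi w(u_l)/\sqrt T$, the change in $\xi W$ is therefore
$$D=(a_3-a_1)y_1+D',\qquad D'=a_1y_2+a_2y_3-a_2y_2-a_3y_3 .$$
Put $H=(f_0\otimes r\otimes r)(e^{\mathrm iD}-1)$. Lemma 5.3 with $G=e^{\mathrm i\xi W}$ gives

$$\mathcal E\Big[e^{\mathrm i\xi W}\sqrt T\Big([f_0\otimes r\otimes r]+[H]-\sum_l[\tilde\alpha_l\otimes\tilde\beta_l\otimes r]\Big)\,\Big|\,\mathcal D\Big]=0. \tag{5.2}$$

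By Lemma 5.4 (iii), $\sqrt T[f_0\otimes r\otimes r]$ differs from $W$ by at most $\Delta_T+C\nu_T$ in $L^1$. By Lemma 5.4 (ii), $\sqrt T$ times the sum over $l$ has $L^1$ norm $O((Th)^{-1/2})$.

*Step 2: the term $[H]$.* We represent $H$ as a mixture of products. Start from
$$e^{\mathrm iD}-1=(e^{-\mathrm ia_1y_1}-1)+e^{-\mathrm ia_1y_1}(e^{\mathrm ia_3y_1}-1)+e^{-\mathrm ia_1y_1}e^{\mathrm ia_3y_1}(e^{\mathrm iD'}-1).$$
The first bracket depends only on the first transition and is bounded by $a|y_1|$. In the other terms substitute
$$e^{\mathrm ia_3y_1}=1+\int_{-a}^a\big(1\{0<z<a_3\}-1\{a_3<z<0\}\big)\,\mathrm iy_1e^{\mathrm izy_1}\,dz,$$
and expand $e^{\mathrm iD'}-1$ in its power series. On the support of $H$ we have $y_2,y_3\in J$, so $D'$ is a sum of four products, each bounded by $Ca$.

It follows that $H$ is a mixture, of total mass at most $Ca$, of products $U_1\otimes U_2\otimes U_3$ with $|U_1|\le(1+|y|)|f_0|$ and $|U_2|,|U_3|\le r$. By (a) and (b), $\|(1+y^2)f_0\|_1=O(\sqrt h)$. Lemma 5.4 (i) now yields
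$$\sqrt T\,\mathcal E\big|[H]-\mu^{\otimes3}H\big|\le C\sqrt T\,a\,(T^{-1/2}+\delta_T\sqrt h)\le C\xi\nu_T .$$

To compute $\mu^{\otimes3}H$, use $e^{\mathrm iD}-1=\mathrm iD+O(a^2(1+y_1^2))$. Since $\int\alpha_l=\int\beta_l=0$, all terms of $D$ except $-a_1y_1$ integrate to zero. Hence
$$\Lambda(\xi):=\mathrm i\sqrt T\,\mu^{\otimes3}H=\gamma\xi+O(\xi^2\nu_T),\qquad\gamma=\langle f_0,f\rangle .$$
By Lemma 5.1, $f_0\in\mathcal A^\perp$. Thus $\gamma=\langle f_0,f^\perp\rangle$ and $|\gamma-\tau_T^2|\le\Delta_T\tau_T\le\tau_T^2/2$.

*Step 3: inversion.* Identity (5.2) has become
$$\psi'(\xi)=-\Lambda(\xi)\psi(\xi)+R(\xi),\qquad\mathcal E|R(\xi)|\le\Delta_T+C(1+\xi)\nu_T ,$$
where $\Lambda$ is nonrandom. Its solution is
$$\psi(\xi)=\exp\Big(-\int_0^\xi\Lambda\Big)+\int_0^\xi\exp\Big(-\int_z^\xi\Lambda\Big)R(z)\,dz .$$
For $c_0$ small enough, $\operatorname{Re}\Lambda(\xi)\ge\gamma\xi/2$ on $[0,S]$. Also $\int_0^\xi e^{-\gamma(\xi^2-z^2)/4}dz\le\min\{\xi,4/(\gamma\xi)\}$. Therefore
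$$\mathcal E\big|\psi(\xi)-e^{-\gamma\xi^2/2}\big|\le C\nu_T\xi^3e^{-\gamma\xi^2/4}+\{\Delta_T+C(1+\xi)\nu_T\}\min\Big\{\xi,\frac4{\gamma\xi}\Big\}.$$

Esseen's inequality (Feller, 1971, Section XVI.3) bounds the Kolmogorov distance to $\mathcal N(0,\gamma)$ by
$$\frac2\pi\int_0^S\frac{|\psi(\xi)-e^{-\gamma\xi^2/2}|}{\xi}\,d\xi+\frac{24}{\pi S\sqrt{2\pi\gamma}}.$$
The expectation of this bound is at most $8\Delta_T/(\pi\sqrt\gamma)+O(\nu_T\log S)$. Finally, $d_K(\mathcal N(0,\gamma),\mathcal N(0,\tau_T^2))$ is at most an absolute constant times $\Delta_T/\tau_T$. ∎

## 6 Proofs

For the kernel smoother we use the notation
$$\kappa_h=\int w_hp=\sqrt h\,\{p(x)+o(1)\},\qquad\alpha_h=w_hp-\kappa_h\rho,\qquad\tau^2=\sigma^2(x)p(x)\int K^2.$$
The functions $w_h$ and $\alpha_h$ satisfy condition (b) of Proposition 5.1, and $\|f_h\|^2\to\tau^2$. For any $\beta$,

$$\frac{\alpha_h\otimes\beta}{\mu}(u,y)=w_h(u)\frac{\beta(y)}{q(u,y)}-\kappa_h\tilde\beta(u,y). \tag{6.1}$$

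By (2.2) and the affine invariance of $d_K$, with $\tau_T=\|f_h^\perp\|$,

$$d_K\Big(\mathcal L(x|\mathcal D),\ \mathcal N\Big(B_T+\frac{W(\Pi f_h)}{\hat p_h(x)},\frac{\tau_T^2}{\hat p_h(x)^2}\Big)\Big)=d_K\big(\mathcal L(W(f_h^\perp)|\mathcal D),\,\mathcal N(0,\tau_T^2)\big). \tag{6.2}$$

We also write $\beta_u(y)=(y-m(u))q(u,y)$, so that $\int\beta_u=0$.

**Proof of Theorem 1:** Fix $\delta>0$. Choose a continuous, compactly supported $\beta$ with $\int\beta=0$ and $\int(\beta-\beta_x)^2/q(x,\cdot)<\delta$. This is possible because $\beta\mapsto\int\beta$ is continuous on $L^2(dy/q(x,y))$. The function
$$u\mapsto\int\frac{(\beta-\beta_u)^2}{q(u,y)}\,dy=\int\frac{\beta^2}{q(u,y)}\,dy-2\int y\beta(y)\,dy+\sigma^2(u)$$
is continuous. By (6.1), the function $f_0=\alpha_h\otimes\beta/\mu$ therefore satisfies
$$\limsup\|f_h-f_0\|^2\le\delta\,p(x)\int K^2.$$

Since $f_0\in\mathcal A^\perp$, we have $\|f_h-f_0\|^2=\|\Pi f_h\|^2+\|f_h^\perp-f_0\|^2$. As $\delta$ is arbitrary, $\|\Pi f_h\|\to0$ and $\tau_T\to\tau$. Proposition 5.1 applies for small $\delta$. Letting $\delta\to0$ shows that (6.2) tends to zero in mean.

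Furthermore $W(\Pi f_h)=o_P(1)$, and $\hat p_h(x)\to p(x)$ in probability by Lemma 5.2. This proves the first claim. If $B_T\to B$ in probability, then $\mathcal L(x|\mathcal D)$ converges to $\mathcal N(B,s^2)$, and so does its expectation $\mathcal L(x)$. ∎

**Proof of Theorem 2:** The function $w(u)y$ is additive only if $w$ is almost everywhere constant. Hence $f^\perp\ne0$. For bounded $w$, apply Proposition 5.1 with $h=1$ and with $f_0\in\mathcal S$ arbitrarily close to $f^\perp$.

In general, let $f_M$ correspond to $w$ truncated at $\pm M$. Then $\mathcal EW(f^\perp-f_M^\perp)^2\le\|f-f_M\|^2$, which tends to zero as $M\to\infty$. For any $\delta>0$, replacing $W(f^\perp)$ by $W(f_M^\perp)$ changes the expected distance of the conditional law from $\mathcal N(0,\|f^\perp\|^2)$ by at most $\|f-f_M\|^2/\delta^2+\delta/\|f^\perp\|$. Let $T\to\infty$, then $M\to\infty$, then $\delta\to0$. This gives the normal approximation.

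The unconditional limit is $\mathcal N(0,\|f\|^2)$. By Lemma 5.1, (3.1) is equivalent to $\Pi f=0$, and in that case the two normal laws coincide. Otherwise their variances differ, and their distance is bounded below uniformly in the mean.

Finally, if $w\ge0$, then
$$\mathcal E[f(e_1)\arctan X_1]=\mathcal E\big[w(X_0)\operatorname{Cov}(X_1,\arctan X_1|X_0)\big]>0,$$
so (3.1) fails. ∎

The bootstrap side of Theorem 3 is covered by the following lemma.

**Lemma 6.1:** *Assume (A1)–(A3) and (B1)–(B3).*

*(i) Under (WB), $d_K(\mathcal L_{WB}(x),\mathcal N(B_T,s^2))=o_P(\sqrt h)$.*

*(ii) Condition (3.2) implies $\tilde B_T-B_T=o_P(\sqrt h)$.*

**Proof:** The density $p$ is Lipschitz, because $p_\varepsilon$ is Lipschitz and $\inf\sigma>0$. Put $\lambda_T=h+(Th)^{-1/2}=o(\sqrt h)$.

(i) For $|z|\le1$, let $V(z)$ be either of the processes
$$\hat p_h(x+zh)-\mathcal E\hat p_h(x+zh),\qquad T^{-1}\sum_tK_h(x+zh-X_{t-1})\sigma(X_{t-1})\varepsilon_t .$$
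By Lemma 5.2, $V(z)$ and $V'(z)$ have $L^2$ norms $O((Th)^{-1/2})$, uniformly in $z$. Since $\sup|V|\le\int_{-1}^1(|V|+|V'|)$, and since $p$ and $m$ are Lipschitz near $x$,

$$\sup_{|u-x|\le h}\big\{|\hat p_h(u)-p(x)|+|\hat m_h(u)-m(u)|\big\}=O_P(\lambda_T). \tag{6.3}$$

Lemma 5.2 with $U=f_h^2$ gives $T^{-1}\sum f_h(e_t)^2=\tau^2+O_P(\lambda_T)$. By (6.3), the same holds when the errors $X_t-m(X_{t-1})$ are replaced by the residuals. Hence $\mathcal L_{WB}(x)$ has variance $s^2+O_P(\lambda_T)$.

Its Lyapunov ratio is of the order of
$$T^{-3/2}\sum_t w_h(X_{t-1})^3\,|X_t-\hat m_h(X_{t-1})|^3=O_P((Th)^{-1/2}).$$
The Berry–Esseen theorem for independent summands and (WB) give (i).

(ii) Apply Lemma 5.2 to $U=K_h(x-u)(u-x)$. Here $\|U\|=O(\sqrt h)$, and $\mu U=O(h^2)$ by the symmetry of $K$. So the sample mean of $U$ is $O_P(h^2+\sqrt{h/T})$. A Taylor expansion of $\tilde m-m$ now bounds $|\tilde B_T-B_T|$ by $O_P(\sqrt{Th^5}+h)$ times the left-hand side of (3.2). ∎

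**Proof of Theorem 3:** Choose $J$ inside the neighbourhood in (B2). We have
$$\beta_x-\beta_u=(y-m(x))\{q(x,y)-q(u,y)\}+\{m(u)-m(x)\}q(u,y).$$
Thus (B1) and (B2) give, for $u\in J$,

$$\int\frac{(\beta_x-\beta_u)^2}{q(u,y)}\,dy\le C(u-x)^2,\qquad\int\frac{(1+y^2)\beta_x^2}{q(u,y)}\,dy\le C. \tag{6.4}$$

Put $f_1=\alpha_h\otimes\beta_x/\mu$. By (6.1) and (6.4), we have $\tilde\beta_x\in L^2(\mu)$ and $\|(1+|y|)f_1\|=O(1)$. By Lemma 5.1, $f_1\in\mathcal A^\perp$. Since $\kappa_h=\sqrt h\,p(x)+O(h^{3/2})$, the same two formulas yield
$$f_h=f_1+\sqrt h\,p(x)\tilde\beta_x+O(h)\quad\text{in }L^2(\mu).$$
With $f_*=\Pi\tilde\beta_x$, it follows that

$$\Pi f_h=\sqrt h\,p(x)f_*+O(h),\qquad f_h^\perp=f_1+\sqrt h\,p(x)\tilde\beta_x^\perp+O(h). \tag{6.5}$$

In particular, $\tau_T^2=\|f_h\|^2-\|\Pi f_h\|^2=\tau^2+O(h)$.

Define $\zeta_T=W(f_*)$, which is $\mathcal D$-measurable. Both $\tilde\beta_x$ and $f_*$ have conditional mean zero given $X_0$, so $\zeta_T\Longrightarrow\mathcal N(0,\|f_*\|^2)$. For bounded $b$,

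$$\langle f_*,\bar b\rangle=\langle\tilde\beta_x,\bar b\rangle=\int\beta_xb=c(b). \tag{6.6}$$

The last claim of Lemma 5.1 now shows that $v=\|f_*\|<\infty$. Moreover $v>0$, since $c(\arctan)>0$.

Fix $\delta>0$, and choose $f_2\in\mathcal S$ with $\|\tilde\beta_x^\perp-f_2\|\le\delta$. Put $f_0=f_1+\sqrt h\,p(x)f_2$, absorbing the factor $\sqrt h\,p(x)$ into the functions $\alpha_l$ of $f_2$. The assumptions of Proposition 5.1 hold, and (6.5) gives $\Delta_T\le\delta\,p(x)\sqrt h+O(h)$.

By (B1) and (B3), $\nu_T\log(1/\nu_T)=o(\sqrt h)$. So the expectation of (6.2), divided by $\sqrt h$, has upper limit at most $C_0\,\delta\,p(x)/\tau$. As $\delta$ is arbitrary, (6.2) is $o_P(\sqrt h)$.

By (6.5) and (6.3), whose proof does not use (WB),
$$\frac{W(\Pi f_h)}{\hat p_h(x)}=\sqrt h\,\zeta_T+o_P(\sqrt h),\qquad\frac{\tau_T^2}{\hat p_h(x)^2}=s^2+o_P(\sqrt h).$$
This proves (3.3). Two normal laws with variance $s^2$ whose means differ by $z$ are at distance $2\Phi(|z|/(2s))-1$. Hence (3.4) follows from Lemma 6.1. ∎

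**Proof of Theorem 4:** The likelihood ratio is
$$\frac{dP_b}{dP}=\prod_{t=1}^T\frac{e^{b(X_t)/\sqrt T}}{\int q(X_{t-1},y)e^{b(y)/\sqrt T}dy}.$$
It is $\mathcal D$-measurable, so the law of the path given $\mathcal D$ is the same under every $P_b$. Consequently $\mathcal L_b(x|\mathcal D)$ is exactly $\mathcal L(x|\mathcal D)$ translated by
$$-\sqrt{Th}\{m_b(x)-m(x)\}=-\sqrt h\,\{c(b)+O(T^{-1/2})\}.$$

A Taylor expansion and the ergodic theorem give
$$\log\frac{dP_b}{dP}=W(\bar b)-\tfrac12I(b)+o_P(1).$$
Thus $P_b$ is contiguous to $P$, and (3.3) implies that under $P_b$

$$d_K\Big(\mathcal L_b(x|\mathcal D),\ \mathcal N\big(B_T+\sqrt h\{\zeta_T-c(b)\},\,s^2\big)\Big)=o_P(\sqrt h). \tag{6.7}$$

Here $B_T$ and $\zeta_T$ are the same functions of the data as before.

By contiguity, Lemma 6.1 (i) also holds under $P_b$. Under $P$, the pair $(\zeta_T,W(\bar b))$ is asymptotically normal with covariance $c(b)$, by (6.6). Le Cam's third lemma gives $\zeta_T-c(b)\Longrightarrow\mathcal N(0,v^2)$ under $P_b$. So the error of the wild bootstrap has the limit law in (3.4) under every $P_b$. This proves the last claim.

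For the lower bound, let $\hat M$ be the smallest median of $\hat{\mathcal L}_T$. For any continuous distribution function $G$ we have $d_K(\hat{\mathcal L}_T,G)\ge|G(\hat M)-\frac12|$. Define the statistic
$$\hat c=\zeta_T-(\hat M-B_T)/\sqrt h .$$
By (6.7), for every $A>0$ and under every $P_b$,

$$h^{-1/2}d_K\big(\hat{\mathcal L}_T,\mathcal L_b(x|\mathcal D)\big)\ \ge\ \frac{\min\{|\hat c-c(b)|,A\}}{s\sqrt{2\pi}}-o_P(1). \tag{6.8}$$

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each $\theta\in\mathbb R$ the log-likelihood ratio is $\theta Y_T-\theta^2/2+o_P(1)$, where $Y_T\Longrightarrow\mathcal N(0,1)$ under $\theta=0$. Then for all statistics $\hat c$, all real $c$ and all bounded, continuous, nondecreasing $\ell_0\ge0$,
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\theta\in F}\ \mathcal E_\theta\,\ell_0(|\hat c-\theta c|)\ \ge\ \mathcal E\,\ell_0(|cZ|).$$

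Apply this to the family $P_{\theta b_0}$ with $I(b_0)=1$, taking $c=c(b_0)$ and $\ell_0(z)=\ell(\min\{z,A\}/(s\sqrt{2\pi}))$. Since $\ell$ is bounded and uniformly continuous, (6.8) shows that the left-hand side of (3.5) is at least $\mathcal E\,\ell_0(|c(b_0)Z|)$. Let $A\to\infty$ and, using (2.3), let $|c(b_0)|\to v$. ∎
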